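# Min-Max Optimization Over Large Data Sets: Beating the Cube Root of the Condition Number

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $\Theta\subseteq\mathbb R^d$ be closed and convex, and let $l_n(\theta)$ be the loss of the model $\theta$ on the $n$-th of $N$ data points. For a radius $\rho>0$, the admissible reweightings of the data are

$$\mathcal P=\Big\{P=(p_n)\ \Big|\ \frac1N\sum_n\phi(Np_n)\le\rho,\ \ \sum_np_n=1,\ \ p_n\ge0\Big\}.\tag{1}$$

Here $\phi:[0,\infty)\to[0,\infty]$ is closed and convex, vanishes at $1$, and is finite on $[0,u_0]$ for some $u_0>1$. This covers the $\chi^2$, Cressie–Read and Kullback–Leibler (KL) divergences, as well as conditional value at risk (CVaR). Writing $\sigma(v):=\max_{P\in\mathcal P}\sum_np_nv_n$, we study

$$R^*=R(\theta^*)=\min_{\theta\in\Theta}R(\theta),\qquad R(\theta):=\sigma\big(l_1(\theta),\dots,l_N(\theta)\big).\tag{2}$$

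We assume that each $l_n$ is $c$-strongly convex on $\mathbb R^d$ with an $L$-Lipschitz gradient, and set $\kappa:=L/c$. Given $\theta_0\in\Theta$ and $r\ge\|\theta_0-\theta^*\|$, an *$\epsilon$-solution* is a point $\theta\in\Theta$ with $R(\theta)-R^*\le\epsilon cr^2$.

An *evaluation* returns $l_n(\theta)$ and $\nabla l_n(\theta)$ for one $n$ and one $\theta\in\Theta$. A *pass* is a batch of at most $N$ evaluations requested together. All other evaluations are called *single*.

Ghosh, Squillante and Wollega [6, Theorem 5] solve (2) with geometrically growing subsamples. Their optimality gap is at best of order $1/W$ after work $W$, until the subsample fills the data set. They also assume a variance bound, and they use smoothness of $R$. The latter can fail: for $\phi(u)=(u-1)^2$, $\rho\le1$ and the two losses $\theta^2/2\pm\theta$, we get $R(\theta)=\theta^2/2+\sqrt\rho\,|\theta|$.

Later stochastic methods for (2) have costs polynomial in the inverse accuracy [2, 9], while the linear rate of [11] requires a strongly convex penalty on $P$. The best linear rate we know for (2) itself takes $O(\sqrt\kappa\log(1/\epsilon))$ passes. It is due to Lan and Zhang [8], extending Nesterov [12, §2.3]. For the maximum of $N$ smooth Lipschitz convex losses, Carmon et al. [5] reach additive error $\varepsilon$ with $\tilde O(N\varepsilon^{-1/3}+\varepsilon^{-2})$ evaluations, and the exponent $1/3$ is optimal for that problem [4].

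We obtain a linear rate whose exponent in $\kappa$ is set by the divergence. It is below $1/3$ for $\chi^2$, for CVaR and for every Cressie–Read order $k>1$. The rate is expressed through a version of the worst-case probability map [7],

$$h(s):=\max\Big\{\sigma(v)\ \Big|\ v\in[0,1]^N,\ \frac1N\sum_nv_n\le s\Big\},\qquad s>0.$$

Thus $h(j/N)$ is the largest mass that $\mathcal P$ can place on $j$ points. The function $h$ is nondecreasing, $h(s)/s$ is nonincreasing, and $\min\{s,1\}\le h(s)\le1$. Hence the equations

$$K_1^3=\kappa\,h(1/K_1),\qquad K_2^3=\kappa\,h(K_2/N)\tag{3}$$

have unique positive solutions, with $\kappa^{1/4}\le K_1\le\kappa^{1/3}$ and $K_2\le\kappa^{1/3}$.

Each halving of $\epsilon$ costs our algorithm $\tilde O(K_1)$ passes and $\tilde O(K_1^3)$ single evaluations. With another choice of parameters, it costs $\tilde O(NK_1+NK_2+\sqrt{N\kappa})$ evaluations in total. No variance bound, penalty or bound on the gradients is needed. For fixed $\phi$ and $\rho$, and up to logarithms, the costs are as follows.

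| Divergence | $h(s)$, $\frac1N\le s\le1$ | Passes | Total evaluations |
|---|---|---|---|
| $\chi^2$ | $\sqrt s$ | $\kappa^{2/7}$ | $N\kappa^{2/7}+N^{4/5}\kappa^{2/5}+\sqrt{N\kappa}$ |
| Cressie–Read, $a=1-\frac1k$ | $s^a$ | $\kappa^{1/(3+a)}$ | $N\kappa^{1/(3+a)}+N(\kappa/N^a)^{1/(3-a)}+\sqrt{N\kappa}$ |
| CVaR | $s$ | $\kappa^{1/4}$ | $N\kappa^{1/4}+\sqrt{N\kappa}$ |
| KL | $1/\log(e/s)$ | $\kappa^{1/3}$ | $N\kappa^{1/3}+\sqrt{N\kappa}$ |
| Earlier bound [8] | | $\kappa^{1/2}$ | $N\kappa^{1/2}$ |

We also prove two lower bounds for randomized algorithms. Up to logarithms, the number of passes is optimal on large data sets among all methods that make $o(N/\log N)$ single evaluations. The total is optimal among all methods when $K_1\ge\sqrt N$, which for $\chi^2$ means $\kappa\gtrsim N^{7/4}$.

As in the basic method of [8], we count evaluations and not arithmetic. Between evaluations, the algorithm solves convex programs built from $\Theta$, $\mathcal P$ and stored gradients.

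## 2. ALGORITHM AND ANALYSIS

Our approach replaces (2) by $N$ constraints, one for each loss. Ball acceleration [4, 5] suggests that $K$ passes can bring every violation down to about $K^{-3}$. We show that the *average* violation can simultaneously be made smaller by a further factor $M\le K$. The error in $R$ is then about $K^{-3}h(1/M)$.

The form of our outer step and the use of linearizations inside a small ball come from [5]. The acceptance rule is a randomized form of the momentum damping of [3]. The new ingredient is a Bregman term whose weights record how long each constraint has been nearly tight.

**The feasibility problem.** Let $\mathcal X:=\{x:\|x\|\le1,\ \theta_0+rx\in\Theta\}$. One pass at $\theta_0$ gives the decomposition

$$l_n(\theta_0+rx)=\ell_n(x)+Lr^2g_n(x),\tag{4}$$

where $\ell_n$ is the affine tangent at $x=0$. Each $g_n$ is convex and $1$-smooth. On $\mathcal X$ it satisfies $0\le g_n\le\frac12$ and $\|\nabla g_n\|\le1$. Define

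$$\hat g_n(x;y):=g_n(y)+\langle\nabla g_n(y),x-y\rangle,\qquad B_n(x,y):=g_n(x)-\hat g_n(x;y),$$

and put $f_n(X):=g_n(x)-v_n$ for $X=(x,v)$.

We are given a compact convex set $\mathcal C\subseteq\mathcal X\times[0,1]^N$. We call it *feasible* if it contains a point $X^*=(x^*,v^*)$ with $f_n(X^*)\le0$ for all $n$.

Fix an integer $K\ge2$ and a real number $M\in[1,K]$. Set

$$\lambda=\frac1K,\quad \mu=\frac1{K^3},\quad \omega=\frac1{\sqrt{2K}},\quad \Lambda=\lceil20\log(2NK)\rceil,$$

$$\eta=N\Lambda^2\mu,\qquad I=(\Lambda+48)K,\qquad \zeta=\frac{\eta}{2I}.$$

We penalize violations with

$$\Psi(t):=\mu e^{t/\mu}+\Lambda\mu\,e^{t/(\Lambda\mu)},$$

which satisfies $\Psi'\le\Psi/\mu$ and $-t\Psi'(t)\le\Lambda\mu$. For iterates $X_0,\dots,X_k$ with first components $x_0,\dots,x_k$, define

$$V_k:=\sum_n\Psi(f_n(X_k)),\qquad w_{k,n}:=\mu+\frac12\Psi'(f_n(X_k))+\frac M{2K}\sum_{i=1}^k\Psi'(f_n(X_i)).\tag{5}$$

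**The algorithm.** Start with $k=0$, $X_0=(0,\mathbf 1)$ and the center $z=0$. The point $X_0$ need not belong to $\mathcal C$. For $Z=(u,v)$, write

$$X(Z):=(1-\lambda)X_k+\lambda Z,\qquad x(u):=(1-\lambda)x_k+\lambda u,$$

and abbreviate $w=w_k$. One iteration has three steps.

1. Make passes at $x_k$ and at $y:=x(z)$, and form
$$\mathcal C':=\{(u,v)\in\mathcal C:\ \hat g_n(u;x_k)\le v_n,\ \ \hat g_n(u;y)\le v_n\ \ \forall n\}.$$

2. Let $\Psi_n$ equal $\Psi$ up to the point $(1-\lambda)f_n(X_k)+\mu$, and follow its tangent beyond that point. With $\Gamma:=110\|w\|_1/\zeta$, put
$$H(Z):=\sum_n\big[\Psi_n(f_n(X(Z)))+w_nB_n(x(u),x_k)\big],$$
$$F(Z):=H(Z)+\frac\eta2\|u-z\|^2+\frac{\eta\Gamma}2\big(\|u-z\|-\omega\big)_+^2 .$$
Find $Z^+=(u^+,v^+)\in\mathcal C'$ such that
$$\langle\nabla F(Z^+),Z-Z^+\rangle\ge-\zeta\qquad\text{for all }Z\in\mathcal C'.\tag{6}$$

3. Let $\gamma:=[1+\Gamma(1-\omega/\|u^+-z\|)_+]^{-1}$, with $\gamma=1$ if $u^+=z$. If $\|u^+-z\|\le2\omega$, *accept* with probability $\gamma$, which means setting $X_{k+1}:=X(Z^+)$ and increasing $k$ by one. In every case, replace $z$ by $u^+$.

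The run *finishes* when $k=\Lambda K$. Before that, it is abandoned if $\mathcal C'$ is empty, if $V_k>24\eta$, or if $I$ iterations have been used.

For step 2 we use two known results. Let $\varphi_1,\dots,\varphi_N$ be convex with $L_n$-Lipschitz gradients. Let $G$ be closed and $\eta$-strongly convex with closed domain, and put $\bar\kappa:=\sum_nL_n/(N\eta)$. The expected optimality gap of $\frac1N\sum_n\varphi_n+G$ can be reduced by a factor $2^j$ in either of two ways:

- with $O(j)$ passes and $O(j(1+\bar\kappa))$ single evaluations [14, Theorem 1];
- with $O(j(N+\sqrt{N\bar\kappa}))$ evaluations in total [1, §5].

Both methods access $G$ through its proximal map and evaluate gradients only in its domain.

**PROPOSITION 1.** *In any iteration, a point satisfying (6) can be found with probability at least $1-1/(4I)$ at either of the following costs: (a) $O(\Lambda^2)$ passes and $O(\Lambda^3MK)$ single evaluations; (b) $O(\Lambda^2(N+\sqrt{\Lambda NMK}))$ evaluations in total.*

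*Proof.* The run has not been abandoned, so (5) and $\Psi'\le\Psi/\mu$ give

$$\|w\|_1\le25\Lambda M\eta/\mu.\tag{7}$$

For $t>0$ we have $t^{1-\lambda}\le\mu^{-\lambda}(t+\mu)$, and $\mu^{-\lambda}=K^{3/K}\le3$. Applying this to both exponentials in $\Psi'$ yields

$$0\le\Psi_n'\le3e\big(\Psi'(f_n(X_k))+2\mu\big)\le17w_n.\tag{8}$$

We use a Bregman proximal iteration in the manner of [10]. Let $g(u):=\sum_nw_ng_n(x(u))$, and let $\mathcal B$ be its Bregman divergence. Start from any $Z^0\in\mathcal C'$. Given $Z^i=(u^i,v^i)$, make a pass at $x(u^i)$. Define $F^i$ by replacing each $f_n$ in $F$ with its tangent at $X(Z^i)$ and adding $17\mathcal B(u,u^i)$. By (8),

$$F(Z)\le F^i(Z)\le F(Z)+17\mathcal B(u,u^i).\tag{9}$$

The function $F^i-18g$ is convex and completely known. Minimizing it over $v$ subject to $(u,v)\in\mathcal C'$ leaves a closed, $\eta$-strongly convex function $G(u)$ with compact domain. The two cited methods therefore apply to $18g+G$, and (7) gives

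$$\bar\kappa=18\lambda^2\|w\|_1/\eta=O(\Lambda MK).$$

Let $Z^{i+1}$ minimize $F^i$ over $\mathcal C'$ to within $\xi$. Let $\tilde Z$ be an exact minimizer of $F^i$, and $Z^\circ$ one of $F$. Convexity of $F^i-18g$ and (9) give

$$F^i(\tilde Z)+18\mathcal B(u^\circ,\tilde u)\le F^i(Z^\circ)\le F(Z^\circ)+17\mathcal B(u^\circ,u^i).$$

Strong convexity gives $\|u^{i+1}-\tilde u\|\le\sqrt{2\xi/\eta}$, and $\mathcal B(u^\circ,\cdot)$ is $3\|w\|_1$-Lipschitz on the unit ball. With $\xi':=\xi+54\|w\|_1\sqrt{2\xi/\eta}$, we obtain

$$F(Z^{i+1})-F(Z^\circ)+18\mathcal B(u^\circ,u^{i+1})\le17\mathcal B(u^\circ,u^i)+\xi'.$$

By induction,

$$F(Z^{i+1})-F(Z^\circ)\le17(17/18)^i\,\mathcal B(u^\circ,u^0)+18\xi'.$$

Let $\beta$ be the Lipschitz constant of $\nabla F$ on $\mathcal C'$ times the squared diameter of $\mathcal C'$. If (6) fails at a point, a step toward the violating $Z$ lowers $F$ by more than $\frac\zeta2\min\{1,\zeta/\beta\}$. An optimality gap of at most this size therefore implies (6).

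By (7) and (8), the quantities $\beta$, $\|w\|_1$, $1/\zeta$, $1/\eta$ and the oscillation of each $F^i$ on $\mathcal C'$ are at most $(NK)^{O(1)}$. So $O(\Lambda)$ rounds with $\xi=(NK)^{-O(1)}$ suffice. By Markov's inequality and a union bound, taking $j=O(\Lambda)$ in each round gives the stated probability. ∎

The next result controls the outer iterates.

**PROPOSITION 2.** *If $\mathcal C$ is feasible, then with probability at least $1/2$ the run finishes and*

$$f_n(X_k)\le\Lambda\mu\quad\forall n,k,\qquad\qquad\sum_{k<\Lambda K}\sum_nw_{k,n}B_n(x_{k+1},x_k)\le12\eta.\tag{10}$$

*Proof.* By convexity, $X^*\in\mathcal C'$ in every iteration. For $Z\in\mathcal C'$ and $y'\in\{x_k,y\}$, we have $\hat g_n(x(u);y')\le(1-\lambda)g_n(x_k)+\lambda v_n$. Hence

$$f_n(X(Z))\le(1-\lambda)f_n(X_k)+\min\{B_n(x(u),x_k),\,B_n(x(u),y)\}.\tag{11}$$

The gradient of $F-H$ in $u$ at $Z^+$ is $\frac\eta\gamma(u^+-z)$. Taking $Z=X^*$ in (6) and multiplying by $\gamma\le1$ gives

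$$\frac\eta2\Big(\|u^+-x^*\|^2-\|z-x^*\|^2+\|u^+-z\|^2\Big)\le\gamma E+\zeta,\tag{12}$$

where $E:=\langle\nabla H(Z^+),X^*-Z^+\rangle$.

If $\|u^+-z\|>2\omega$, then $\gamma\le2/\Gamma$. Since (8) gives $|E|\le55\|w\|_1$, we have $\gamma E\le\zeta$ in this case.

Suppose now that $\|u^+-z\|\le2\omega$, and write $X^+=X(Z^+)$ and $x^+=x(u^+)$. Then $B_n(x^+,y)\le2\lambda^2\omega^2=\mu$. By (11), the derivative of $\Psi_n$ at $f_n(X^+)$ is therefore $\psi_n:=\Psi'(f_n(X^+))$. We expand $E$ using

$$\lambda(X^*-Z^+)=\lambda(X^*-X^+)+(1-\lambda)(X_k-X^+).$$

The four resulting terms satisfy

$$\begin{aligned}
\psi_n\langle\nabla f_n(X^+),X^*-X^+\rangle&=\psi_n\big[f_n(X^*)-f_n(X^+)-B_n(x^*,x^+)\big]\\
&\le\Lambda\mu-\psi_nB_n(x^*,x^+),\\
\psi_n\langle\nabla f_n(X^+),X_k-X^+\rangle&\le\Psi(f_n(X_k))-\Psi(f_n(X^+)),\\
\langle\nabla g_n(x^+)-\nabla g_n(x_k),x^*-x^+\rangle&=B_n(x^*,x_k)-B_n(x^*,x^+)-B_n(x^+,x_k),\\
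\langle\nabla g_n(x^+)-\nabla g_n(x_k),x_k-x^+\rangle&\le-B_n(x^+,x_k).
\end{aligned}$$

Define

$$U_k:=(1-\lambda)V_k+\lambda\sum_nw_{k,n}B_n(x^*,x_k)+\sum_{i<k}\sum_nw_{i,n}B_n(x_{i+1},x_i),$$

and let $U^+$ be the value that $U_{k+1}$ would take upon acceptance. Since $M\le K$, acceptance increases $w_n$ by at most $\psi_n$. The term $-\psi_nB_n(x^*,x^+)$ pays for this increase. Summing the four bounds thus gives

$$E\le U_k-U^++\frac{\eta}{\Lambda K}.\tag{13}$$

Let $z_t$ be the center and $k$ the number of acceptances after $t$ iterations. Put

$$\Phi_t:=U_k+\frac\eta2\|z_t-x^*\|^2+\frac\eta2\sum_{i<t}\|z_{i+1}-z_i\|^2+\eta\Big(2-\frac k{\Lambda K}-\frac tI\Big).$$

Freeze this process when the run stops, and set it to zero permanently if the inner solver fails to deliver (6). By (12), (13) and the acceptance rule, it is a nonnegative supermartingale.

The inequality $e^{-1/t}\le t$ gives $w_{0,n}\le\Lambda\mu$. Hence $U_0\le3N\Lambda\mu\le\eta/2$ and $\Phi_0\le3\eta$. By Ville's maximal inequality and Proposition 1, with probability at least $1/2$ the solver never fails and $\Phi_t<12\eta$ for all $t$.

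On this event $V_k<24\eta$ throughout, and $\sum_i\|z_{i+1}-z_i\|^2<24$. Every iteration without acceptance moves the center by more than $\omega$, so there are fewer than $48K$ of them. The run therefore finishes. The first bound in (10) follows from $f_n(X_k)\le\mu\log(24N\Lambda^2)\le\Lambda\mu$, and the second from $U_{\Lambda K}<12\eta$. ∎

To define the output, divide the iterates into $\Lambda$ epochs and average them with geometric weights:

$$Y_j:=\frac1K\sum_{k=(j-1)K+1}^{jK}X_k,\qquad \bar X:=\frac{\sum_{j=1}^\Lambda2^jY_j}{\sum_{j=1}^\Lambda2^j}.$$

Each $X_k$ is a convex combination of points of $\mathcal C$ and of $X_0$, the latter with weight $(1-\lambda)^k$. Consequently $\bar X=\nu X_0+(1-\nu)\hat X$, where $\hat X\in\mathcal C$ and

$$\nu\le2^{-\Lambda}\sum_{j\ge1}2^je^{-(j-1)}\le8\cdot2^{-\Lambda}.$$

The algorithm returns $\hat X$.

**THEOREM 3.** *There is an absolute constant $A_0$ such that, if $\mathcal C$ is feasible, then with probability at least $1/2$*

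$$\max_nf_n(\hat X)\le\frac{A_0\Lambda^2}{K^3},\qquad\qquad\frac1N\sum_nf_n(\hat X)_+\le\frac{A_0\Lambda^2}{MK^3}.$$

*Proof.* Work on the event of Proposition 2. Since $f_n(\hat X)\le f_n(\bar X)+2\nu$ and $2^{-\Lambda}\le(2K)^{-13}$, it suffices to prove both bounds for $\bar X$. The first follows from (10) and convexity.

For the second, fix $n$ and let $m_j$ be the mean of $f_n(X_k)$ over epoch $j$. If $m_j\le-9\Lambda\mu$ for all $j$, then $f_n(\bar X)<0$, and we set $\beta_n:=0$. Otherwise, let $J$ be the first epoch with $m_J>-9\Lambda\mu$, and set

$$\beta_n:=\sum_{JK\le k<\Lambda K}B_n(x_{k+1},x_k).$$

Apply Jensen's inequality to the second exponential of $\Psi'$ over epoch $J$. By (5), this gives $w_{k,n}\ge Me^{-9}/2$ for all $k\ge JK$. Thus (10) implies

$$\sum_n\beta_n\le24e^9\eta/M.\tag{14}$$

Next, iterate (11) from $k=JK$, using the term $B_n(x_{k+1},x_k)$. Together with (10), this gives

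$$m_J\le\Lambda\mu,\qquad m_j\le e^{-(j-J-1)}\Lambda\mu+\beta_n\quad(j>J).$$

The slack in the epochs before $J$ cancels these violations:

$$\sum_j2^jm_j\le-9\Lambda\mu(2^J-2)+2^J\Lambda\mu\Big(1+\frac2{1-2/e}\Big)+\beta_n\sum_j2^j\le18\Lambda\mu+\beta_n\sum_j2^j.$$

By convexity, $f_n(\bar X)_+\le18\Lambda\mu\,2^{-\Lambda}+\beta_n$. Averaging over $n$ and using (14) completes the proof. ∎

We now return to (2). Below, $\tilde O$ hides absolute constants and powers of $\log(2N\kappa)$ and $\log(\delta^{-1}\log(2/\epsilon))$.

**THEOREM 4.** *Let $\mathcal P$ be any nonempty closed convex set of probability vectors, and let $\epsilon,\delta\in(0,\frac12]$. An $\epsilon$-solution of (2) can be found with probability at least $1-\delta$ at either of the following costs:*

*(a) $\tilde O(K_1)\log(1/\epsilon)$ passes and $\tilde O(K_1^3)\log(1/\epsilon)$ single evaluations;*

*(b) $\tilde O\big(NK_1+NK_2+\sqrt{N\kappa}\big)\log(1/\epsilon)$ evaluations in total.*

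*Proof.* For (a), take $K_0=M=K_1$. For (b), take

$$K_0=\max\{K_1,K_2\},\qquad M=\max\{1,\min\{K_0,N/K_0\}\}.$$

In the second case $h(1/M)=\max\{h(1/K_0),h(K_0/N)\}$. So in both cases (3) and the monotonicity properties of $h$ give $K_0^3\ge\kappa h(1/M)$. Choose an integer $K=O(K_0\log(2N\kappa))$, with $K\ge2K_0$, such that $A_0\Lambda^2K^{-3}\le K_0^{-3}/32$.

For a level $\upsilon$, run the algorithm on

$$\mathcal C=\{(x,v)\in\mathcal X\times[0,1]^N:\ \sigma(\ell(x)+Lr^2v)\le\upsilon\}.$$

If $\upsilon\ge R^*$, this set is feasible, with $x^*=(\theta^*-\theta_0)/r$ and $v_n^*=g_n(x^*)$. The function $\sigma$ is monotone and sublinear. Hence (4), Theorem 3 and the definition of $h$ give, with probability at least $1/2$,

$$R(\theta_0+r\hat x)\le\upsilon+Lr^2\sigma\big(f(\hat X)_+\big)\le\upsilon+Lr^2\,\frac{A_0\Lambda^2}{K^3}\,h(1/M)\le\upsilon+\frac{cr^2}{32}.$$

One pass checks whether $R(\theta_0+r\hat x)\le\upsilon+cr^2/32$. After $j$ independent runs, we either hold such a point or declare $\upsilon<R^*$. The probability of a false declaration is at most $2^{-j}$.

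Let $\underline R:=\min_{x\in\mathcal X}\sigma(\ell(x))$. Then $\underline R\le R^*$, and the minimizer has objective value at most $\underline R+Lr^2/2$. Bisect this interval until its length is at most $cr^2/32$. This takes $O(\log2\kappa)$ levels and yields a point with gap at most $cr^2/16$.

Since $R$ is $c$-strongly convex, that point lies within $r/2$ of $\theta^*$. Restart from it with radius $r/2$. After $O(\log(1/\epsilon))$ restarts we have an $\epsilon$-solution, and $j=\tilde O(1)$ makes the total failure probability at most $\delta$.

Every run, feasible or not, has at most $I=\tilde O(K_0)$ iterations. Proposition 1(a) then proves (a). By Proposition 1(b), a run costs $\tilde O(NK_0+\sqrt{NMK_0^3})$ evaluations. If $M\le N/K_0$, the square root is at most $NK_0$. Otherwise $M=1$, and it is at most $\sqrt{N\kappa}$. This proves (b). ∎

**REMARK 1.** *For losses that are only convex, add $\frac{\varepsilon}{2r^2}\|\theta-\theta_0\|^2$ to each of them. Theorem 4 then gives additive error $\varepsilon$ with $\kappa=1+Lr^2/\varepsilon$. For a fixed $\chi^2$ ball and $L=r=1$, part (a) uses $\tilde O(N\varepsilon^{-2/7}+\varepsilon^{-6/7})$ evaluations.*

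## 3. OPTIMALITY RESULTS

The lower bounds apply to arbitrary randomized algorithms. The hard instances have high dimension, and $\Theta$ is a polytope known to the algorithm. Part (a) adapts the technique of hiding a chain among random components [4, 13]. Part (b) hides each link on a sparse set of data points, and uses known linear terms to cancel the losses along the correct chain.

**THEOREM 5.** *Let $\mathcal P$ be given by (1). There is a constant $A=A(\phi,\rho)$ such that, in each case below, every algorithm with the stated budget fails on some instance to return a $1$-solution with probability at least $2/3$.*

*(a) $\bar K:=\max\{K_2,\sqrt{\kappa/N}\}\ge240$, and the budget is $N\bar K/320$ evaluations.*

*(b) $K_1\ge A$ and $N\ge AK_1^3\log N$, and the budget is $K_1/A$ passes together with $N/(A\log N)$ single evaluations.*

*Proof.* Take a complete $b$-ary tree of depth $T\ge12$, with $b$ and $T$ chosen below. Let $\Theta$ be the convex hull of the indicator vectors of its root-to-leaf paths. For $\theta\in\Theta$, the root coordinate is $1$, coordinates do not increase along a path, and each level sums to $1$. Fix any $\theta_0\in\Theta$ and put $r^2=2T$.

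Draw a path $\pi=(a_0,\dots,a_T)$ uniformly at random. Let $\tau:=1/(10T)$, and define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{(t-\tau)_+,\tau\}$. This function is convex and $1$-smooth, vanishes on $(-\infty,\tau]$, and satisfies

$$\tau(t-\tfrac32\tau)\le\psi(t)\le\tau t\qquad(t\ge0).\tag{15}$$

The losses will be $l_n=\bar l_n+\frac c2\|\theta\|^2$ with $c=4/(\kappa-1)\le8/\kappa$. Each $\bar l_n$ will be convex, $4$-smooth and nonpositive at the indicator of $\pi$. Thus $L=4+c=\kappa c$ and $R^*\le cT$. We will show that

$$\theta_{a_T}\le\tau\quad\Longrightarrow\quad\sigma(\bar l(\theta))>24T/\kappa.\tag{16}$$

Such a point has gap greater than $2cT=cr^2$, so it is not a $1$-solution.

*Instance for (a).* Let $T=\lfloor\bar K/20\rfloor$. Draw independent uniform indices $n_1,\dots,n_T$, and set

$$\bar l_n(\theta):=\sum_{j:\,n_j=n}\psi(\theta_{a_{j-1}}-\theta_{a_j}).$$

If $\theta_{a_T}\le\tau$, then (15) gives $\sum_n\bar l_n(\theta)\ge\frac34\tau$.

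Put $\tilde h(s):=\max\{h(s),s\}$. By symmetry and convexity, some $P\in\mathcal P$ gives each $n_j$ a weight of at least $\tilde h(T/N)/T$. For $T>N$, this $P$ is the uniform distribution. Moreover,

$$\kappa\tilde h(T/N)\ge\frac T{\bar K}\,\kappa\tilde h(\bar K/N)\ge T\bar K^2\ge400T^3.$$

Therefore $\sigma(\bar l(\theta))\ge30T/\kappa$, which proves (16).

*Weights for (b).* Choose $\alpha\in(0,\frac12]$ so small that $1/(1-\alpha)\le u_0$, that $\alpha\phi(0)\le\rho/4$, and that

$$|\phi(t')-\phi(t)|\le\rho/4\qquad\text{whenever }0\le t\le1\text{ and }t\le t'\le t/(1-\alpha).$$

Let $\emptyset\ne U\subseteq\{1,\dots,N'\}$ with $N'\le\alpha N$. We claim that some $P\in\mathcal P$ is constant on $U$, has mass at least $\frac12h(|U|/N)$ there, and vanishes on the rest of $\{1,\dots,N'\}$.

To see this, take a member of $\mathcal P$ that maximizes the mass of $U$ and is constant both on $U$ and off $U$. Average it with the uniform distribution, which brings its divergence to at most $\rho/2$. Then spread the mass of $\{1,\dots,N'\}\setminus U$ evenly over the indices above $N'$. By the choice of $\alpha$, this adds at most $\rho/2$ to the divergence.

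*Instance for (b).* Set

$$T=\Big\lfloor\frac{\alpha K_1}{40}\Big\rfloor,\quad D=32T^2,\quad s=\Big\lfloor\frac{\alpha N}D\Big\rfloor,\quad m=\Big\lfloor\frac s{80T\log N}\Big\rfloor,\quad b=N^{5m}.$$

For large $A$ we have $T\ge12$ and $m\ge1$. Divide the first $N'=sD$ indices into $s$ blocks of size $D$. To each non-root node $a$, assign a set $S_a$ containing one index from each block. Write $U(\pi):=\bigcup_{j\ge1}S_{a_j}$. We require two properties.

- (i) For all paths $\pi,\pi'$, we have $\sum_{a\in\pi'\setminus\pi}|S_a\cap U(\pi)|\le s/4$.
- (ii) For each internal node and each set of $m$ indices, at most $2bD^{-m}$ children $a$ have $S_a$ containing that set.

Choose all the elements independently and uniformly. Given $U(\pi)$, the sum in (i) consists of independent indicators with total mean at most $T^2s/D=s/32$. By the Chernoff bound and $\log b\le s/(16T)$, property (i) fails with probability at most $b^{2T}e^{-s/4}\le e^{-s/8}$.

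Each count in (ii) is dominated by a binomial variable of mean $bD^{-m}\ge N^{4m}$. So (ii) fails with probability at most $b^TN^m\exp(-N^{4m}/3)$. The two failure probabilities sum to less than $1$. Fix sets with both properties before drawing $\pi$, and put

$$\bar l_n(\theta):=\sum_{j:\,n\in S_{a_j}}\psi(\theta_{a_{j-1}})-\tau\sum_{a:\,n\in S_a}\theta_a .$$

The linear term does not depend on $\pi$.

Let $U=U(\pi)$ and suppose that $\theta_{a_T}\le\tau$. Since $\theta$ is a mixture of paths, (i) and (15) give

$$\sum_{n\in U}\bar l_n(\theta)\ge s\tau\sum_{j=1}^T\big(\theta_{a_{j-1}}-\theta_{a_j}-\tfrac32\tau\big)-\frac{s\tau}4\ge\frac{s\tau}2 .$$

As $|U|/N\le1/T$, the distribution constructed above gives each index of $U$ a weight of at least $Th(1/T)/(2N)$. Outside $U$, either the weight or $\bar l_n$ is zero. Hence

$$\sigma(\bar l(\theta))\ge\frac{s\,h(1/T)}{40N}\ge\frac{\alpha\,h(1/K_1)}{2560\,T^2}=\frac{\alpha K_1^3}{2560\,\kappa T^2}\ge\frac{25T}\kappa,$$

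which is (16).

*Progress of an algorithm.* Fix the algorithm's random bits. We simulate it in phases $j=1,\dots,T$, omitting from the answers in phase $j$ all $\psi$-terms with index greater than $j$. Call a point queried or returned in phase $j$ *lucky* if $\theta_{a_j}>\tau$.

At a point that is not lucky, the omitted terms and their gradients vanish. Thus, if no point is lucky and the algorithm stops before completing phase $T$, the simulation agrees with the true run and the output fails by (16). Given $a_{j-1}$, and also $n_1,\dots,n_{j-1}$ in (a), the simulation before phase $j$ is determined and $a_j$ is a uniform child of $a_{j-1}$. Any one point is lucky for at most $10T$ children.

In (a), end phase $j$ when index $n_j$ is evaluated, and call the phase *early* if this takes at most $N/2$ evaluations. This has conditional probability at most $1/2$. The points used in the phase do not depend on $a_j$. For large $b$, the probability that any point is lucky is therefore below $1/12$.

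In (b), the answers in phase $j$ depend on $a_j$ only through whether $n\in S_{a_j}$. End the phase after a pass, after $q:=\lfloor mD/12\rfloor$ single evaluations, or after single evaluations have hit $m$ distinct members of $S_{a_j}$, whichever comes first. Call the phase *early* in the last case.

The times at which new members are hit determine every index and point used in the phase. By (ii), the conditional probability of an early end is at most

$$2\binom qmD^{-m}\le2(e/12)^m\le\frac12 .$$

There are at most $(q+1)^m\le N^m$ possible sets of hit times, and each determines at most $2N$ points. Over all phases, the probability of a lucky point is thus at most $20T^2N^{m+1}/b<1/12$.

In both cases, the Azuma–Hoeffding inequality shows that fewer than $3T/4$ phases are early, except with probability $e^{-T/8}<1/4$. Completing all phases then requires more than $NT/8$ evaluations in (a). In (b), it requires more than $T/8$ passes or more than $qT/8=\Omega(\alpha N/\log N)$ single evaluations. For large $A$, these amounts exceed the budgets.

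The algorithm therefore fails with probability at least $2/3$ over the instance. Averaging over its random bits yields a fixed instance with the same failure probability. ∎

We finally compare the two sides at constant $\epsilon$, up to logarithms. Once $N$ exceeds $K_1^3$ by a suitable polylogarithmic factor, the algorithm of Theorem 4(a) stays within the single-evaluation budget of Theorem 5(b). The optimal number of passes under that budget is then $K_1$, which is $\kappa^{2/7}$ for $\chi^2$ and $\kappa^{1/4}$ for CVaR.

If $K_1\ge\sqrt N$, then $K_2\ge K_1$, and Theorem 5(a) matches Theorem 4(b) with no restriction on how evaluations are scheduled. This holds for every $\phi$ when $\kappa\ge N^2$. For $\chi^2$ with $N^{7/4}\le\kappa\le N^3$, the optimal total is $N^{4/5}\kappa^{2/5}$.

We have not determined the optimal total when $NK_1$ is the dominant term, nor the optimal dependence on $\log(1/\epsilon)$.
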